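# A short proof of convergence rates and asymptotic normality for series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, elementary proof of the three general theorems of Newey (1997) on series regression. They concern convergence rates, asymptotic normality of studentized linear and nonlinear functionals, and $\sqrt n$-consistency. The hypotheses are his, including i.i.d. data and his limits on the growth of the number of terms $K$. The proof rests on one observation: the estimated weights attached to a functional converge faster than $K^{-1/2}$. The Cauchy–Schwarz inequality then handles the numerator and denominator of the $t$-ratio together, and no limit theory is needed for the middle matrix of the sandwich variance estimator. With the other hypotheses unchanged, the same proof allows the bounded conditional fourth moment to be replaced by conditional uniform integrability of the squared error.

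*Key words*: Series estimation; Convergence rates; Asymptotic normality; Variance estimation

*JEL classification*: C14; C21

## 1. Introduction

A common way to estimate an unknown regression function is to run least squares on a growing list of approximating functions, such as polynomials or splines. Standard errors for quantities computed from the fit are then reported as if the model were parametric. Building on Andrews (1991), Newey (1997) justified this practice for linear and nonlinear functionals. His central result, Theorem 2, says that the usual $t$-ratio is asymptotically standard normal. It relies on the convergence rates in his Theorem 1, and his Theorem 3 is its $\sqrt n$-consistent counterpart. This paper proves all three under the original hypotheses. The only limit theorem taken as known is the scalar central limit theorem.

The original proof uses a five-term expansion of the estimator, trace calculations conditional on the regressors, and laws of large numbers for three different $K\times K$ random matrices. Later work has obtained weaker growth conditions and sharper uniform rates with stronger tools. Belloni et al. (2015) treat linear functionals using a noncommutative Khinchin inequality. Chen and Christensen (2015) treat nonlinear functionals and dependent data using the matrix inequality of Tropp (2012) and an extension of it. Those improvements are not claimed here. Like the original, these treatments linearize the estimator by one argument and justify the standard error by another, which goes through convergence of a residual-weighted second moment matrix. Here one bound does both jobs. The only random matrix whose convergence is needed is the unweighted second moment matrix, and nothing is conditioned on the sample of regressors.

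Several ingredients are borrowed. The normalization of the basis, the mean-square bound on the second moment matrix, the treatment of nonlinearity, the weight vectors $h$ and $\hat h$ below, and the reduction of Theorem 3 to Theorem 2 follow Newey (1997). Bounding the coefficient error directly from the normal equations is as in Kuchibhotla et al. (2019, Theorem 2.1). The weights are the coefficients of the normalized sieve Riesz representer and of its estimate, as used by Chen et al. (2014) and Chen and Pouzo (2015). Mean-square bounds for the second moment matrix applied to a fixed vector are familiar, e.g. from Newey and Robins (2018). So is comparing estimated and true influence values in sample mean square, e.g. from Newey and McFadden (1994, Section 8). What appears to be new is the use of the rate $\|\hat h-h\|=o_p(K^{-1/2})$ to replace both the linearization and the variance arguments.

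To define the estimator, let $(y_i,x_i)$, $i=1,\dots,n$, be observations on $(y,x)$, and put

$$g_0(x)=\mathrm E[y|x],\qquad \varepsilon=y-g_0(x),\qquad \sigma^2(x)=\mathrm E[\varepsilon^2|x].$$

Let $p^K(x)=(p_{1K}(x),\dots,p_{KK}(x))'$ be the approximating functions, where $K=K(n)$ is nonrandom and grows with $n$. Writing $\mathrm E_n$ for the average over the sample, the estimator is

$$\hat g=p^{K\prime}\hat\beta,\qquad \hat\beta=\hat Q^-\mathrm E_n[p^Ky],\qquad \hat Q=\mathrm E_n[p^Kp^{K\prime}], \tag{1}$$

where $\hat Q^-$ is a symmetric generalized inverse. Throughout, $\|B\|=[\operatorname{tr}(B'B)]^{1/2}$, and $C$ is a positive constant, free of $n$ and $K$, whose value may change between appearances.

## 2. Convergence rates

Assumptions 1–7 and Theorems 1–3 are those of Newey (1997), with his numbering. Let $\mathcal X$ be the support of $x$. For a nonnegative integer $d$ let $|g|_d=\max_{|\lambda|\le d}\sup_{x\in\mathcal X}|\partial^\lambda g(x)|$, where $\lambda$ ranges over multi-indices.

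*Assumption 1.* The observations are i.i.d., and $\sigma^2(x)\le C$.

*Assumption 2.* There are nonsingular constant matrices $B_K$ such that, for $P^K=B_Kp^K$, all eigenvalues of $\mathrm E[P^KP^{K\prime}]$ are at least $1/C$. Also $\zeta_0(K)^2K/n\to0$, where

$$\zeta_d(K)=\max_{|\lambda|\le d}\sup_{x\in\mathcal X}\|\partial^\lambda P^K(x)\|.$$

As in the original, $\zeta_d(K)$ is taken to exist whenever it appears. The third condition describes the quality of the approximation.

*Assumption 3.* For some integer $d\ge0$, number $\alpha$, and vectors $\beta_K$, we have $|g_0-p^{K\prime}\beta_K|_d=O(K^{-\alpha})$.

*Theorem 1. Under Assumptions 1–3 with $d=0$,*

$$\int[\hat g(x)-g_0(x)]^2\,dF_0(x)=O_p(K/n+K^{-2\alpha}),$$

*where $F_0$ is the distribution of $x$. Under Assumptions 1–3 with any $d\ge0$,*

$$|\hat g-g_0|_d=O_p\big(\zeta_d(K)[\sqrt{K/n}+K^{-\alpha}]\big).$$

The proof treats noise and approximation error together, by computing one second moment in the normal equations.

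## 3. Asymptotic normality

Let $a(g)$ be a functional, and let $\hat\theta=a(\hat g)$ estimate $\theta_0=a(g_0)$. The delta method and the White (1980) formula give the variance estimator

$$\hat V=\hat A'\hat Q^-\hat\Sigma\hat Q^-\hat A,\qquad \hat\Sigma=\mathrm E_n[p^Kp^{K\prime}(y-\hat g)^2],\qquad \hat A=\frac{\partial a(p^{K\prime}\beta)'}{\partial\beta}\Big|_{\beta=\hat\beta}. \tag{2}$$

If the derivative does not exist, $\hat A$ is arbitrary. Three more conditions are used.

*Assumption 4.* $\mathrm E[\varepsilon^4|x]\le C$ and $\sigma^2(x)\ge1/C$.

*Assumption 5.* One of the following holds, with $d$ taken from Assumption 3.

(a) The functional $a$ is linear.

(b) $\zeta_d(K)^4K^2/n\to0$, and there are $\eta>0$ and maps $D(f;g)$, linear in $f$, such that whenever $|g-g_0|_d<\eta$ and $|\tilde g-g_0|_d<\eta$,

$$\|a(g)-a(\tilde g)-D(g-\tilde g;\tilde g)\|\le C|g-\tilde g|_d^2, \tag{3}$$

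$$\|D(f;g)-D(f;\tilde g)\|\le C|f|_d\,|g-\tilde g|_d. \tag{4}$$

Write $D(f)=a(f)$ in case (a) and $D(f)=D(f;g_0)$ in case (b).

*Assumption 6.* The functional $a$ is real valued and $|D(f)|\le C|f|_d$. There are linear combinations $g_K$ of the components of $p^K$ such that $\mathrm E[g_K^2]\to0$ while $|D(g_K)|$ stays away from zero.

The population counterpart of $\hat V$ is

$$V_K=A'Q^{-1}\Sigma Q^{-1}A,\qquad Q=\mathrm E[p^Kp^{K\prime}],\qquad \Sigma=\mathrm E[p^Kp^{K\prime}\sigma^2], \tag{5}$$

where $A=(D(p_{1K}),\dots,D(p_{KK}))'$.

*Theorem 2. Under Assumptions 1–6 and $\sqrt nK^{-\alpha}\to0$, we have $\hat\theta-\theta_0=O_p(\zeta_d(K)/\sqrt n)$ and*

$$\sqrt n\,V_K^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,1),\qquad \sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,1).$$

To see the idea, take the basis $p$ to be orthonormal and define the weights

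$$h=V_K^{-1/2}A,\qquad \hat h=V_K^{-1/2}\hat Q^{-1}\hat A. \tag{6}$$

Up to negligible terms, the $t$-ratio is $\sqrt n$ times the sample mean of $\hat h'p\varepsilon$, divided by the sample root mean square of the same variable. In either place, changing $\hat h$ to $h$ costs at most $\|\hat h-h\|O_p(\sqrt K)$. Moreover,

$$\sqrt K\|\hat h-h\|=O_p\Big(\sqrt{\zeta_0(K)^2K/n}+\sqrt{\zeta_d(K)^4K^2/n}\Big), \tag{7}$$

with the second term absent for linear $a$. The two terms are exactly the quantities that Assumptions 2 and 5(b) send to zero. What remains is a self-normalized sum of i.i.d. scalars.

The original proof shows only that $\|\hat h-h\|=o_p(1)$. It bounds the effect of $\hat Q-I$ on the weights by the norm of the whole matrix, which gives up a factor of $\sqrt K$. Keeping that factor is what makes the weighted matrices unnecessary.

## 4. $\sqrt n$-Consistency

When the derivative is an inner product with a square integrable function, the following condition takes the place of Assumption 6. The functional may now be vector valued.

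*Assumption 7.* There is a function $v(x)$, with finite and nonsingular $\mathrm E[vv']$, such that $D(f)=\mathrm E[vf]$ for $f=g_0$ and for every $f=p_{kK}$. Also $\mathrm E\|v-\Gamma_Kp^K\|^2\to0$ for some constant matrices $\Gamma_K$.

*Theorem 3. Under Assumptions 1–5 and 7 and $\sqrt nK^{-\alpha}\to0$, with $V=\mathrm E[vv'\sigma^2]$,*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,V),\qquad \hat V\xrightarrow{p}V.$$

Newey states this result for $d=0$. The proof below is the same for every $d$.

## 5. Weaker moment conditions

Since the proof does not require $\hat\Sigma$ to converge, fourth moments enter only through two scalar limits. These hold under a weaker condition, of the kind used for asymptotic normality by Huang (2003) and Chen and Christensen (2015).

*Assumption 8.* $\sigma^2(x)\ge1/C$, and $\mathrm E[\varepsilon^21(|\varepsilon|>M)|x]\le\tau(M)$ for a nonrandom function $\tau$ with $\tau(M)\to0$ as $M\to\infty$.

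*Theorem 4. Theorems 2 and 3 remain true when Assumption 4 is replaced by Assumption 8.*

For example, suppose that $d=0$ and $\zeta_0(K)\le C\sqrt K$, as for splines under Newey's conditions. The growth restrictions are then still $K^2/n\to0$ for linear functionals and $K^4/n\to0$ for nonlinear ones.

For the $t$-ratio of a nonlinear functional of a spline estimator, Chen and Christensen (2015) assume uniform integrability together with $\mathrm E|\varepsilon|^{2+\delta}<\infty$ and $K^{(2+\delta)/\delta}(\log n)/n\to0$. Their growth restriction is weaker than $K^4/n\to0$ for $\delta>2/3$ and stronger for $\delta\le2/3$, and their bias condition is weaker. Thus neither result contains the other.

## 6. Conclusion

Under the conditions of Newey (1997), inference for series estimators reduces to a variance bound for sample means, the Cauchy–Schwarz inequality, and the scalar central limit theorem. His results for power series and splines come from checking the general assumptions by approximation theory, and that step is unchanged. The argument here uses the full force of $\zeta_0(K)^2K/n\to0$. It would be interesting to have an equally short proof for the larger values of $K$ that matrix concentration inequalities allow.

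## Appendix. Proofs of Theorems

Replace $p^K$ by $p=(\mathrm E[P^KP^{K\prime}])^{-1/2}P^K$. A nonsingular change of basis does not affect $V_K$ or the invertibility of $\hat Q$. When $\hat Q$ is invertible it does not affect $\hat g$, nor $\hat V$ provided the derivative in (2) exists. Both events are shown below to occur with probability approaching one (w.p.a.1). By Assumption 2, the new $\zeta_d=\zeta_d(K)$ is at most $C$ times the old one. It is therefore enough to prove the theorems in the new basis, where

$$\mathrm E[pp']=I,\qquad K=\mathrm E\|p\|^2\le\zeta_0^2\le\zeta_d^2,\qquad |p'b|_d\le\zeta_d\|b\|.$$

Let $r=g_0-p'\beta_K$, let $\rho=|r|_d=O(K^{-\alpha})$, and let $\|f\|_n=(\mathrm E_n\|f\|^2)^{1/2}$.

Two standard facts are used. First, for a square integrable vector function $W$ of one observation, independence gives

$$\mathrm E\|\mathrm E_nW-\mathrm EW\|^2=\mathrm E\|W-\mathrm EW\|^2/n\le\mathrm E\|W\|^2/n. \tag{A.1}$$

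The second is Lindeberg's theorem (Billingsley, 1995, Theorem 27.2). Let $z$ be a scalar function of one observation, possibly depending on $n$, with mean zero and variance one. Then $\sqrt n\,\mathrm E_nz\xrightarrow{d}\mathrm N(0,1)$ if

$$L_n(t)=\mathrm E[z^21(|z|>t\sqrt n)]\to0\quad\text{for every }t>0.$$

Moment bounds are turned into $O_p$ bounds by Markov's inequality without further comment.

*Proof of Theorem 1.* For nonrandom $b$, (A.1) with $W=pp'b$ gives

$$\mathrm E\|(\hat Q-I)b\|^2\le\mathrm E[\|p\|^2(p'b)^2]/n\le\zeta_0^2\|b\|^2/n. \tag{A.2}$$

Summing over the $K$ coordinate vectors gives $\mathrm E\|\hat Q-I\|^2\le\zeta_0^2K/n\to0$. Hence w.p.a.1 the eigenvalues of $\hat Q$ lie in $[1/2,2]$. On that event,

$$\|b\|\le2\|\hat Qb\|\quad\text{and}\quad\|p'b\|_n\le2\|b\|\qquad\text{for all }b. \tag{A.3}$$

The normal equations read

$$\hat Q(\hat\beta-\beta_K)=\mathrm E_n[p(\varepsilon+r)]. \tag{A.4}$$

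The right side has mean $\mathrm E[pr]$, whose norm is at most $\rho$ by Bessel's inequality. By (A.1), its expected squared norm is then at most $\rho^2+(C+\rho^2)K/n$. Since $K/n\to0$, (A.3) yields

$$\|\hat\beta-\beta_K\|=O_p(\sqrt{K/n}+\rho). \tag{A.5}$$

Finally, $\hat g-g_0=p'(\hat\beta-\beta_K)-r$. Its $L^2(F_0)$ norm is at most $\|\hat\beta-\beta_K\|+\rho$, and its $|\cdot|_d$ norm is at most $\zeta_d\|\hat\beta-\beta_K\|+\rho$. QED.

*Proof of Theorem 2.* We have $D(p'b)=A'b$ and $V_K=\mathrm E[(p'A)^2\sigma^2]$, so $\|A\|^2/C\le V_K\le C\|A\|^2$. Assumption 6 gives $|D(r)|\le C\rho$ and $\|A\|=\sup_{\|b\|=1}|D(p'b)|\le C\zeta_d$. It also gives $\|A\|\to\infty$, because $|D(g_K)|\le\|A\|(\mathrm E[g_K^2])^{1/2}$. Thus $V_K\le C\zeta_d^2$ and

$$V_K^{-1}=O(1),\qquad \sqrt n\,D(r)\to0. \tag{A.6}$$

All three conclusions will therefore follow from

$$\sqrt n\,V_K^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,1),\qquad \hat V/V_K\xrightarrow{p}1. \tag{A.7}$$

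The four steps below derive (A.7) from (A.6) for scalar $a$, with no further use of Assumption 6. Because $\sqrt n\rho\to0$, (A.5) gives

$$\|\hat\beta-\beta_K\|=O_p(\sqrt{K/n}),\qquad |\hat g-g_0|_0=o_p(1),\qquad \Delta:=|\hat g-g_0|_d=O_p(\zeta_d\sqrt{K/n}).$$

*Step 1: Nonlinearity.* We show that

$$\sqrt K\|\hat A-A\|=o_p(1),\qquad \sqrt n\,|\hat\theta-\theta_0-D(\hat g-g_0)|=o_p(1). \tag{A.8}$$

For linear $a$ both quantities are zero. Under Assumption 5(b), $\Delta<\eta$ w.p.a.1. Then (3) gives $|a(\hat g+p'b)-a(\hat g)-D(p'b;\hat g)|\le C\zeta_d^2\|b\|^2$ for all small $b$. So the derivative $\hat A$ exists and $\hat A'b=D(p'b;\hat g)$. By (4) and (3), the two quantities in (A.8) are at most $C\sqrt K\zeta_d\Delta$ and $C\sqrt n\Delta^2$. Each of these is $O_p(\zeta_d^2K/\sqrt n)=o_p(1)$.

Since $D(\hat g-g_0)=A'(\hat\beta-\beta_K)-D(r)$, (A.6) and (A.8) imply

$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\hat A'(\hat\beta-\beta_K)+o_p(1). \tag{A.9}$$

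*Step 2: The weights.* Define $h$ and $\hat h$ by (6). Then $h$ is nonrandom, $\|h\|\le C$, and

$$\hat Q(\hat h-h)=V_K^{-1/2}(\hat A-A)-(\hat Q-I)h.$$

Apply (A.3) to the left side, (A.6) and (A.8) to the first term on the right, and (A.2) to the second. This gives

$$\sqrt K\|\hat h-h\|=o_p(1)+O_p(\zeta_0\sqrt{K/n})=o_p(1). \tag{A.10}$$

In particular $\|\hat h'p\|_n=O_p(1)$, by (A.3).

*Step 3: Numerator and denominator.* For a function $f$ of $x$, put $\hat z_f=(\hat h'p)(\varepsilon+f)$. By (A.9), (A.4), and (2), w.p.a.1,

$$\sqrt n\,V_K^{-1/2}(\hat\theta-\theta_0)=\sqrt n\,\mathrm E_n\hat z_r+o_p(1),\qquad (\hat V/V_K)^{1/2}=\|\hat z_{g_0-\hat g}\|_n.$$

We compare both with $z=h'p\varepsilon$, using

$$\hat z_f-z=(\hat h-h)'p\varepsilon+(\hat h'p)f.$$

The variables $\|\sqrt n\,\mathrm E_n[p\varepsilon]\|^2$ and $\|p\varepsilon\|_n^2$ have the same expectation, $\mathrm E\|p\varepsilon\|^2\le CK$. So the Cauchy–Schwarz inequality and (A.10) give

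$$\begin{aligned}
\sqrt n\,|\mathrm E_n[\hat z_r-z]|&\le\|\hat h-h\|\,O_p(\sqrt K)+\|\hat h'p\|_n\sqrt n\rho=o_p(1),\\
\|\hat z_{g_0-\hat g}-z\|_n&\le\|\hat h-h\|\,O_p(\sqrt K)+\|\hat h'p\|_n|\hat g-g_0|_0=o_p(1).
\end{aligned}$$

By the triangle inequality, (A.7) is reduced to

$$\sqrt n\,\mathrm E_nz\xrightarrow{d}\mathrm N(0,1),\qquad \mathrm E_n[z^2]\xrightarrow{p}1. \tag{A.11}$$

*Step 4: Scalar limits.* By construction $\mathrm Ez=0$ and $\mathrm E[z^2]=1$. Also

$$\mathrm E[z^4]\le C\,\mathrm E[(h'p)^4]\le C\zeta_0^2\|h\|^4=o(n).$$

The first limit in (A.11) follows from $L_n(t)\le\mathrm E[z^4]/(t^2n)$, and the second from (A.1) with $W=z^2$. QED.

*Proof of Theorem 3.* Suppose first that $a$ is scalar. By Assumption 7, $A=\mathrm E[pv]$. Hence $p'A$ is the mean-square projection of $v$ on $p$, and $\mathrm E[(p'A-v)^2]\to0$. The triangle inequality gives

$$|V_K^{1/2}-V^{1/2}|\le(\mathrm E[\sigma^2(p'A-v)^2])^{1/2}\to0,$$

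and $V\ge\mathrm E[v^2]/C>0$. Also $|D(r)|=|\mathrm E[vr]|\le\rho\,\mathrm E|v|$. So (A.6) holds, and Steps 1–4 give (A.7). Together with $V_K\to V$, this proves the scalar case.

For vector $a$, apply the scalar case to $c'a$ for each constant $c\ne0$. This functional satisfies the same assumptions with $c'v$ in place of $v$, and its variance estimator is $c'\hat Vc$ w.p.a.1. The Cramér–Wold device gives the limit distribution. Since $c'\hat Vc\xrightarrow{p}c'Vc$ for every $c$ and both matrices are symmetric, $\hat V\xrightarrow{p}V$. QED.

*Proof of Theorem 4.* Fourth moments were used only in Step 4, so it is enough to prove (A.11). We have $|z|\le C\zeta_0|\varepsilon|$ and $\sqrt n/\zeta_0\to\infty$. Hence, for each $t>0$,

$$L_n(t)\le\|h\|^2\,\tau\big(t\sqrt n/(C\zeta_0)\big)\to0,$$

which gives the first limit. For the second, let $W=z^21(|z|\le t\sqrt n)$. Then $\mathrm E[W^2]\le t^2n$ and $\mathrm E|z^2-W|=L_n(t)$, so (A.1) gives

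$$\mathrm E\,|\mathrm E_n[z^2]-1|\le t+2L_n(t).$$

Let $n\to\infty$ and then $t\to0$. QED.
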